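# Tight Last-Iterate Convergence Rates of Normalized Gradient Descent under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent can be run without knowing the smoothness of the objective. For convex, $(\nu,M_\nu)$-Hölder-smooth objectives, Takezawa and Gorbunov (2026) bounded its last-iterate error under the standard constant stepsize by $\mathcal O(T^{-(1+\nu)/2}\log^{1+\nu}T)$ and left tightness for $\nu>0$ open. We prove matching upper and lower bounds for every constant stepsize and every $\nu\in[0,1]$. With the standard stepsize, the logarithmic factor is $\Theta(\log T)$. With the best constant stepsize it is $\Theta(\log^{(1-\nu)/2}T)$, and one stepsize attains this for all $\nu$. In particular, a constant stepsize gives the rate $\mathcal O(1/T)$ on smooth objectives, for which we also determine the leading constants. The upper bound extends to arbitrary schedules and yields an $\mathcal O(1/T)$ guarantee in the smooth case without knowledge of the horizon.

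## 1 Introduction

Many optimizers used in machine learning discard the magnitude of the gradient and keep its direction. The simplest of them, normalized gradient descent, has a notable property on convex problems. If $R$ bounds the initial distance to a minimizer, then with the stepsize $R/\sqrt T$ its best iterate has error $\mathcal O(\varepsilon_T)$, where
$$\varepsilon_T:=M_\nu\left(R^2/T\right)^{\frac{1+\nu}{2}},$$
on every Hölder class at once (Grimmer, 2019).

The last iterate is harder to control. Takezawa and Gorbunov (2026) proved the bound $\mathcal O(\varepsilon_T\log^{1+\nu}T)$ for this stepsize, and $\mathcal O(\varepsilon_T)$ for a stepsize that decreases linearly over a known horizon. Their first bound is tight for $\nu=0$ (Zamani and Glineur, 2025). For $\nu>0$ no lower bound was available, although their computations suggested some overhead at $\nu=1$.

We determine this overhead, and find that smoothness reduces it once the stepsize is chosen well. Table 1 places the following contributions next to earlier work.

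- **Tight rates for every constant stepsize.** Theorems 1 and 2 give upper and lower bounds that match term by term. For the stepsize $R/\sqrt T$, the worst-case error is $\Theta(\varepsilon_T\log T)$.
- **The best constant stepsize.** The stepsize $R/\sqrt{T\log T}$ gives $\Theta(\varepsilon_T\log^{(1-\nu)/2}T)$, and no constant stepsize gives a better order (Corollary 1). For $\nu=1$, this removes the entire factor $\log^2T$ from the earlier guarantee.
- **Sharp constants for $L$-smooth objectives.** The stepsize $R/\sqrt T$ has worst-case error $\frac{LR^2}{T}(\frac{\log T}{32}+\mathcal O(1))$. A polynomially wide range of smaller stepsizes has worst-case error $(1+o(1))\frac{LR^2}{8T}$ (Theorem 3).
- **Arbitrary schedules.** Theorem 4 covers all positive stepsizes, including horizon-free ones.

**Notation.** Norms are Euclidean, logarithms are natural, and $H_n=\sum_{k=1}^n1/k$. In formal statements, $\mathcal O$ and $\Theta$ hide absolute constants unless we say otherwise.

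**Table 1.** Last-iterate error divided by $\varepsilon_T$.

| Stepsize | Reference | $\nu$ | Overhead |
|---|---|---|---|
| $R/\sqrt T$ | Zamani and Glineur (2025) | $0$ | $\Theta(\log T)$ |
| | Takezawa and Gorbunov (2026) | $[0,1]$ | $\mathcal O(\log^{1+\nu}T)$ |
| | Corollary 1 **(new)** | $[0,1]$ | $\Theta(\log T)$ |
| best constant | Zamani and Glineur (2025) | $0$ | $\Theta(\log^{1/2}T)$ |
| | Corollary 1 **(new)** | $[0,1]$ | $\Theta(\log^{(1-\nu)/2}T)$ |
| horizon-free | Corollary 2 **(new)** | $[0,1]$ | $\mathcal O(\log^{a(1-\nu)}T)$, fixed $a\in(\frac12,1]$ |
| linear decay | Takezawa and Gorbunov (2026) | $[0,1]$ | at most $277384$ |
| | Corollary 2 **(new)** | $[0,1]$ | at most $26$ |

## 2 Related Work

**Analyses of Normalized Gradient Descent.** Under Hölder smoothness, Grimmer (2019) treats the best iterate and Orabona (2023) a weighted average. Zamani and Glineur (2025) compute the exact last-iterate error for constant step lengths on Lipschitz functions. At $\nu=0$, our constant-stepsize results recover the order of theirs. The closest work is Takezawa and Gorbunov (2026). Arora et al. (2022) and Khaled et al. (2023) observed that normalization drives the effective stepsize to the edge of stability, near $2/L$. Theorem 3 is a global worst-case counterpart of that observation.

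**Last-Iterate Bounds for Other Methods.** For the unnormalized subgradient method, logarithmic lower bounds go back to Harvey et al. (2019), and Kornowski and Shamir (2026) show that $\sqrt{\log T/T}$ is the optimal horizon-free rate. Our potential function uses the moving reference point of Zamani and Glineur (2025); see also Liu and Zhou (2024). In the smooth case we average the points $x_t-\nabla f(x_t)/L$. Grimmer and Shen used such points for stochastic gradient descent, in work described and extended by Condat and Richtárik (2026). Those upper bounds assume predetermined stepsizes below $2/L$, whereas our effective stepsizes depend on the trajectory and are unbounded.

## 3 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ have a minimizer $x^\star$, let $R>0$ satisfy $\|x_1-x^\star\|\le R$, and let $T\ge2$. Normalized gradient descent with stepsizes $h_t>0$ is
$$x_{t+1}=x_t-h_t\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|},\qquad t=1,\dots,T-1.$$
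The method stays in place at a zero gradient. Its error is then zero, so our upper-bound proofs assume $\nabla f(x_t)\ne0$ for $t<T$.

**Assumption 1 (Convexity).** $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$ for all $x,y$.

**Assumption 2 (Hölder smoothness).** For some $\nu\in[0,1]$ and $M_\nu>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le M_\nu\|x-y\|^\nu$ for all $x,y$.

When $\nu=0$, $\nabla f$ may be a selection of subgradients with $\nabla f(x^\star)=0$. We write
$$\Delta_t=f(x_t)-f(x^\star),\qquad G_t=\|\nabla f(x_t)\|,\qquad \eta_t=h_t/G_t,$$
and call $\eta_t$ the effective stepsize. A schedule enters our bounds through $\bar h=\max_{t<T}h_t$ and
$$\Lambda_t=\sum_{s=t}^{T-1}h_s,\qquad \rho^2=R^2+\sum_{t=1}^{T-1}h_t^2,\qquad U=\frac{R^2}{\Lambda_1}+\sum_{t=1}^{T-2}\frac{h_t^2}{\Lambda_{t+1}}+\bar h .$$
The standard inequality $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{M_\nu}{1+\nu}\|y-x\|^{1+\nu}$ (Nesterov, 2015) gives
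$$\Delta_1\le\frac{M_\nu R^{1+\nu}}{1+\nu},\qquad \Delta_{t+1}\le\Delta_t-h_tG_t+h_tB,\qquad\text{where } B:=\frac{M_\nu\bar h^\nu}{1+\nu}.\tag{1}$$

Finally, $W_T(h)$ denotes the supremum of $\Delta_T$ under the constant stepsize $h$. It is taken over all dimensions, objectives and starting points admissible for the given $\nu$, $M_\nu$ and $R$.

### 3.1 Existing Analysis of the Last Iterate

We quote the following result for comparison only.

**Proposition 1 (Takezawa and Gorbunov, 2026).** *Under Assumptions 1 and 2 with $R=\|x_1-x^\star\|$, the stepsize $h_t=R/\sqrt T$ gives $\Delta_T\le1400\,\varepsilon_T(1+\log T)^{1+\nu}$. The stepsize $h_t=(1-\frac t{T+1})R/\sqrt T$ gives $\Delta_T\le277384\,\varepsilon_T$.*

## 4 Normalized Gradient Descent with a Constant Stepsize

Throughout this section $h_t=h$. Full proofs appear in Appendices A–D.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every $h>0$ and $T\ge2$,*
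$$f(x_T)-f(x^\star)\le\frac{M_\nu}{1+\nu}\left[(4\log T+10)\,h^{1+\nu}+\frac{8R^2}{h^{1-\nu}T}+R^{1+\nu}\exp\left(-\frac{h^2T^2}{16R^2}\right)\right].$$

**Theorem 2 (Lower bound).** *For every $\nu\in[0,1]$, $T\ge2$ and $h\ge R/(2T)$,*
$$W_T(h)\ge M_\nu\max\left\{\frac{h^{1+\nu}\log T}{32},\ \frac{R^2}{8h^{1-\nu}T},\ R^{1+\nu}\exp\left(-\frac{136\,h^2T^2}{R^2}\right)\right\}.$$
*For $h<R/(2T)$, we have $W_T(h)\ge M_\nu R^{1+\nu}/8$.*

**Corollary 1.** *For every $\nu\in[0,1]$ and $T\ge2$,*
$$W_T\left(R/\sqrt T\right)=\Theta(\varepsilon_T\log T),\qquad \inf_{h>0}W_T(h)=\Theta\left(\varepsilon_T\log^{\frac{1-\nu}2}T\right).$$
*The second order is attained by $h=R/\sqrt{T\log T}$.*

**Discussion.** The two theorems agree term by term up to absolute constants, one of which sits in the exponent. Once $h\ge6R\sqrt{\log T}/T$, the exponential term is dominated by the first, and
$$W_T(h)=\Theta\left(M_\nu h^\nu\left(h\log T+\frac{R^2}{hT}\right)\right).$$
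This is the last-iterate rate on Lipschitz functions, with Lipschitz constant $M_\nu h^\nu$. What matters is how much the gradient can change within one step.

The exponent $1+\nu$ in Proposition 1 is therefore not tight for any $\nu>0$, although one logarithm is necessary at that stepsize. Smaller stepsizes also do better than the classical best-iterate bound $\mathcal O(M_\nu(h+R^2/(hT))^{1+\nu})$ suggests. For $\nu=1$ and $h=RT^{-3/4}$, that bound is $\mathcal O(T^{-1/2})$, while Theorem 1 gives $\mathcal O(1/T)$.

### 4.1 Proof Sketch

**Key lemma.** The earlier analysis bounds each $G_t$ through $\Delta_t$, which feeds the logarithm back into the estimate. We instead bound averages of $G_t$ over all intervals ending at one well-chosen time.

**Lemma 1.** *Under Assumptions 1 and 2, for any positive stepsizes and any $\Gamma\ge B$,*
$$\Delta_T\le\max\{\Delta_1-\Gamma\Lambda_1,\ \Gamma U\}.$$

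The chosen time $k$ maximizes $\Delta_t-\Gamma\Lambda_t$. By (1), the stepsize-weighted average of $G_t$ over any interval ending at $k-1$ is then at most $2\Gamma$. This suffices to run a Lipschitz-type analysis up to time $k$, and maximality transfers the result to time $T$.

**Removing the initial gap.** Lemma 1 is useful when $\Delta_1$ is not much larger than $B\Lambda_1$. Lemma 3 shows that the first half of the run brings the gap below $\rho B$, up to the exponential term. We then apply Lemma 1 to the second half.

**The lower bound.** The non-smooth instances of Harvey et al. (2019) and Zamani and Glineur (2025) place each iterate at a kink and select a subgradient there. Smoothing removes this choice. We keep their weak long-range negative correlation between gradient directions and add a short-range correlation $(-1/3)^{|s-t|}$, which makes the smooth interpolation inequalities hold. Hardy's inequality shows that unit vectors with these correlations exist. The other two terms come from separable piecewise-quadratic functions.

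### 4.2 Sharp Constants in the Smooth Case

**Theorem 3.** *Let $\nu=1$ and $L=M_1$. Let $h=h(T)$ satisfy $hT/(R\sqrt{\log T})\to\infty$ as $T\to\infty$. Then*
$$\max\left\{\frac{Lh^2\log T}{32},\frac{LR^2}{8T}\right\}\le W_T(h)\le\frac{Lh^2(\log T+18)}{32}+(1+o(1))\frac{LR^2}{8T}$$
*for all large $T$. In particular,*
$$W_T\left(R/\sqrt T\right)=\frac{LR^2}{T}\left(\frac{\log T}{32}+\mathcal O(1)\right).$$
*If also $h\sqrt{T\log T}/R\to0$, then $W_T(h)=(1+o(1))\frac{LR^2}{8T}$.*

**Discussion.** The first expansion identifies the worst case that Takezawa and Gorbunov (2026) explored numerically. They took $L=R=1$ and prescribed gradient norms $c/\sqrt T$ with $c\le0.1$. Our instance corresponds to $c=1/4$.

The value $LR^2/(8T)$ can be compared with ordinary gradient descent. With stepsize $\gamma/L$, that method has error $LR^2/(4\gamma(T-1)+2)$ on a Huber function (Drori and Teboulle, 2014). If $\gamma\ge2$, it makes no progress on $Lx^2/2$. So no constant stepsize guarantees less than $LR^2/(8T)$. Normalized gradient descent reaches this value asymptotically with $h=T^{-3/4}$, which uses neither $L$ nor $R$.

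## 5 Normalized Gradient Descent with a Time-Varying Stepsize

Theorem 1 is a consequence of the next result. The proofs for this section are in Appendices B and E.

**Theorem 4.** *Under Assumptions 1 and 2, for any positive stepsizes and any $T\ge2$,*
$$f(x_T)-f(x^\star)\le\frac{M_\nu}{1+\nu}\left[4\bar h^\nu U+R^{1+\nu}\exp\left(-\frac{\Lambda_1^2}{2\rho^2}\right)\right].$$

**Corollary 2.** *Under Assumptions 1 and 2, the following hold for all $T\ge2$.*

*(a) Let $a\in(\frac12,1]$ and $h_t=R/(\sqrt t\,(1+\log t)^a)$. Then $\Delta_T\le C_a\,\varepsilon_T\log^{a(1-\nu)}T$, where $C_a$ depends only on $a$.*

*(b) Let $h_t=(1-\frac t{T+1})R/\sqrt T$. Then $\Delta_T\le26\,\varepsilon_T/(1+\nu)$.*

**Discussion.** The schedule in (a) is independent of $T$, $\nu$ and $M_\nu$. On smooth objectives it gives $\mathcal O(M_1R^2/T)$ at every iteration, while linear decay needs the horizon in advance. Part (b) has the same order as Proposition 1 and only reduces its constant, which had not been optimized.

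### 5.1 Proof Sketch

Neither Lemma 1 nor Lemma 3 requires equal or monotone stepsizes. For Theorem 4, we split the run where half of the path length $\Lambda_1$ has been traveled and use one lemma on each part. For Corollary 2(a), square-summability keeps the iterates within $\mathcal O(R)$ of $x^\star$. We can thus restart the analysis at time $T/2$, after which all stepsizes are comparable.

## 6 Conclusion

We characterized the worst-case last-iterate error of normalized gradient descent for all constant stepsizes on convex Hölder-smooth objectives. The standard stepsize loses a factor of order $\log T$. The best constant stepsize loses $\log^{(1-\nu)/2}T$, which is no loss in the smooth case. Our lower bounds concern constant stepsizes and allow the dimension to grow with $T$. We have not determined the leading constants for $0<\nu<1$.

## A Useful Lemmas

Write $g_t=\nabla f(x_t)$. The inequality
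$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\ell2\|\nabla f(x)-\nabla f(y)\|^2\quad\text{for all }x,y\tag{2}$$
holds with $\ell=0$ under Assumption 1. It holds with $\ell=1/L$ for convex $L$-smooth $f$ (Nesterov, 2018, Theorem 2.1.5). The case $\ell=0$ of the next lemma is a form of Lemma 2.1 of Zamani and Glineur (2025).

**Lemma 2.** *Assume (2), and fix $1\le n\le T$ and $S_{n-1}>0$. There are $\alpha_1,\dots,\alpha_{n-1}\in(0,1)$ such that, with $S_{t-1}:=S_t/(1-\alpha_t)^2$ and $d_t:=(S_{t-1}-S_t-\eta_t)G_t^2$,*
$$\Delta_n\le\frac{R^2}{4S_0}+\sum_{t=1}^{n-1}d_t+\left(S_{n-1}-\frac\ell2\right)G_n^2,\tag{3}$$
$$S_{t-1}-S_t\ge\eta_t-\ell\alpha_t,\qquad d_t\le\frac{h_t^2}{4S_t}-\ell\alpha_tG_t^2\qquad(1\le t<n).\tag{4}$$

*Proof.* For $t=n-1,\dots,1$, use the intermediate value theorem to choose $\alpha_t\in(0,1)$ with
$$(1-\alpha_t)(\eta_t-\ell\alpha_t)=2\alpha_tS_t .$$
Put $b_t=\eta_t-\ell\alpha_t\in(0,\eta_t]$. Then $1/(1-\alpha_t)=1+b_t/(2S_t)$, so
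$$S_{t-1}=S_t+b_t+\frac{b_t^2}{4S_t},\qquad d_t=\frac{b_t^2G_t^2}{4S_t}-\ell\alpha_tG_t^2 .$$
This proves (4).

Let $p_t=x_t-\ell g_t$ and $\phi_t=\Delta_t-\frac\ell2G_t^2$ for $t\ge1$, and let $(p_0,\phi_0)=(x^\star,0)$. Expanding the square in (2) gives
$$\langle g_t,x_t-p_s\rangle\ge\phi_t-\phi_s+\ell G_t^2\qquad(s\ge0,\ t\ge1).$$
Define $(z_0,Z_0)=(p_0,\phi_0)$ and $(z_t,Z_t)=(1-\alpha_t)(z_{t-1},Z_{t-1})+\alpha_t(p_t,\phi_t)$. A convex combination of the inequalities above yields
$$\langle g_t,x_t-z_{t-1}\rangle\ge\phi_t-Z_{t-1}+\ell G_t^2.\tag{5}$$
Since $x_{t+1}-z_t=(1-\alpha_t)(x_t-z_{t-1})-b_tg_t$, we have
$$\frac{\|x_{t+1}-z_t\|^2}{4S_t}=\frac{\|x_t-z_{t-1}\|^2}{4S_{t-1}}-\alpha_t\langle g_t,x_t-z_{t-1}\rangle+\frac{b_t^2G_t^2}{4S_t}.$$
Set $P_t=Z_t+\|x_{t+1}-z_t\|^2/(4S_t)$, so that $P_0\le R^2/(4S_0)$. By (5) and $Z_t-Z_{t-1}=\alpha_t(\phi_t-Z_{t-1})$, we get $P_t\le P_{t-1}+d_t$. Finally, (5) at $t=n$ and Young's inequality give $\Delta_n+\frac\ell2G_n^2\le P_{n-1}+S_{n-1}G_n^2$. This proves (3). ∎

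*Proof of Lemma 1.* Let $k$ maximize $\Delta_t-\Gamma\Lambda_t$ over $1\le t\le T$. Since $\Lambda_T=0$,
$$\Delta_T\le\Delta_k-\Gamma\Lambda_k.\tag{6}$$
If $k=1$ we are done. Otherwise put $n=k-1$. For $t\le n$, summing (1) and using the maximality of $k$ gives
$$\sum_{s=t}^nh_sG_s\le\Delta_t-\Delta_k+\Gamma(\Lambda_t-\Lambda_k)\le2\Gamma(\Lambda_t-\Lambda_k).$$
In particular $G_n\le2\Gamma$. By the Cauchy–Schwarz inequality,
$$\sum_{s=t}^n\eta_s\ge\frac{(\Lambda_t-\Lambda_k)^2}{\sum_{s=t}^nh_sG_s}\ge\frac{\Lambda_t-\Lambda_k}{2\Gamma}.$$

Apply Lemma 2 with $\ell=0$ and $S_{n-1}=\eta_n+\Lambda_k/(4\Gamma)$. By (4), $S_{t-1}\ge\Lambda_t/(4\Gamma)$ for $t\le n$, and hence $d_t\le\Gamma h_t^2/\Lambda_{t+1}$ for $t<n$. Moreover $S_{n-1}G_n^2\le h_nG_n+\Gamma\Lambda_k$. Thus (3) gives
$$\Delta_n\le\Gamma(U-\bar h)+h_nG_n+\Gamma\Lambda_k .$$
One more use of (1) yields $\Delta_k\le\Gamma U+\Gamma\Lambda_k$, and (6) completes the proof. ∎

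**Lemma 3.** *Under Assumptions 1 and 2, for $0\le m<T$,*
$$\|x_{m+1}-x^\star\|^2\le R^2+\sum_{t=1}^mh_t^2,\qquad \Delta_{m+1}\le\rho B+\Delta_1\exp\left(-\frac2{\rho^2}\Big(\sum_{t=1}^mh_t\Big)^2\right).$$

*Proof.* The case $m=0$ is immediate, so let $m\ge1$. Put $a_t=\Delta_t/G_t$. Convexity gives $0\le a_t\le\langle g_t/G_t,x_t-x^\star\rangle$, and therefore
$$\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-2h_ta_t+h_t^2 .$$
This proves the first claim. It also shows that $a_t\le\rho$ and $\sum_{t\le m}h_ta_t\le\rho^2/2$.

Let $e_t=\Delta_t-\rho B$. By (1), $e_{t+1}\le e_t-h_t(G_t-B)$. Since $G_t\ge\Delta_t/\rho$, we obtain $e_{t+1}\le(1-h_t/\rho)e_t$. As $h_t\le\rho$, once $e_t$ is nonpositive it remains so.

We may therefore assume $e_1,\dots,e_m>0$. For $t\le m$ we then have $a_t>0$ and $G_t-B=(\Delta_t-a_tB)/a_t\ge e_t/a_t$. Hence $e_{m+1}\le\Delta_1\exp(-\sum_{t\le m}h_t/a_t)$. By the Cauchy–Schwarz inequality, $\sum_{t\le m}h_t/a_t\ge2(\sum_{t\le m}h_t)^2/\rho^2$. ∎

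## B Proof of Theorems 1 and 4

*Proof of Theorem 4.* Put $E=\Delta_1\exp(-\Lambda_1^2/(2\rho^2))$. By (1), it suffices to prove $\Delta_T\le4BU+E$.

First suppose $\Lambda_1\le4\rho$. The definition of $U$ gives $\rho^2/\Lambda_1\le U$, so $\rho\le4U$. Lemma 3 with $m=T-1$ then gives $\Delta_T\le\rho B+E\le4BU+E$.

Now suppose $\Lambda_1>4\rho$. Let $m$ be the least index with $\sum_{t\le m}h_t\ge\Lambda_1/2$. Since $h_m\le\rho$,
$$\Lambda_{m+1}>\Lambda_1/2-\rho>\Lambda_1/4>\rho .$$
In particular $m\le T-2$, and Lemma 3 gives $\Delta_{m+1}-B\Lambda_{m+1}\le E$. Apply Lemma 1 with $\Gamma=B$ to the run starting at $x_{m+1}$, with squared radius $R^2+\sum_{t\le m}h_t^2$. The quantity $U$ for that run is at most
$$\frac{4\left(R^2+\sum_{t\le m}h_t^2\right)}{\Lambda_1}+\sum_{t=m+1}^{T-2}\frac{h_t^2}{\Lambda_{t+1}}+\bar h\le4U .$$
Therefore $\Delta_T\le\max\{E,4BU\}$. ∎

*Proof of Theorem 1.* Put $N=T-1\ge T/2$. For a constant stepsize,
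$$U=\frac{R^2}{hN}+h(H_{T-2}+1)\le\frac{2R^2}{hT}+h(\log T+2),\qquad\frac{\Lambda_1^2}{2\rho^2}=\frac{N^2h^2}{2(R^2+Nh^2)}.$$
If $Nh^2\le R^2$, the last ratio is at least $h^2T^2/(16R^2)$. Otherwise it is at least $N/4$, and
$$R^{1+\nu}e^{-N/4}\le h^{1+\nu}Ne^{-N/4}\le2h^{1+\nu}.$$
In both cases Theorem 4 gives the claim. ∎

## C Proof of Theorem 2 and Corollary 1

We verify Assumption 2 through the implication
$$\|\nabla f(x)-\nabla f(y)\|\le L\min\{\|x-y\|,D\}\ \Longrightarrow\ \|\nabla f(x)-\nabla f(y)\|\le LD^{1-\nu}\|x-y\|^\nu.\tag{7}$$
For $r>0$, let $\psi_r$ and $\chi_r$ be the convex functions on $\mathbb R$ that vanish at $0$ and whose derivatives are the projections onto $[0,r]$ and $[-r,r]$, respectively.

### C.1 The logarithmic term

We prove that, for every $h>0$,
$$W_T(h)\ge M_\nu h^{1+\nu}H_{T-1}/32.\tag{8}$$
Note that $H_{T-1}\ge\max\{1,\log T\}$.

**Directions.** Let $n=T-1$, $q=-1/3$, and $c_t=\frac1{8(n+1-t)}$ for $1\le t\le n$. Define $n\times n$ matrices $A_{st}=q^{|s-t|}$ and $C_{st}=c_{\min\{s,t\}}$. They have three properties.

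- $A\succeq\frac12I$. Indeed, $A$ is a Toeplitz matrix with symbol $\sum_{k\in\mathbb Z}q^{|k|}e^{ik\xi}=4/(5+3\cos\xi)\ge\frac12$.
- $C\succeq0$. With $c_0=0$, we have $C=\sum_k(c_k-c_{k-1})v_kv_k^\top$, where $v_k$ is the indicator vector of $\{k,\dots,n\}$ and $c_k$ is increasing.
- $C\preceq\frac12I$, which is a form of Hardy's inequality. After reversing the indices, $8C$ has entries $1/\max\{i,j\}$. The Schur test bounds its norm by $4$, because
$$\sum_j\frac{j^{-1/2}}{\max\{i,j\}}\le\frac1i\sum_{j\le i}j^{-1/2}+\sum_{j>i}j^{-3/2}\le4i^{-1/2}.$$

By the Schur product theorem, the entrywise product $A\circ C$ is positive semidefinite. Hence so is $K=A+A\circ C-C$. Its diagonal entries equal $1$, so there are unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with
$$\langle u_s,u_t\rangle=K_{st}=(1+c_s)q^{t-s}-c_s\qquad(s\le t).$$

**Points.** Set
$$y_t=\frac h4u_1-h\sum_{s<t}u_s,\qquad p_t=y_t-\frac h4u_t,\qquad F_t=\sum_{s<t}c_s,$$
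so that $p_1=0$ and $F_1=0$. We claim that
$$\langle u_j,p_i-p_j\rangle\le h(F_i-F_j)\qquad\text{for all }i,j.\tag{9}$$
We have $p_{s+1}-p_s=-\frac h4(3u_s+u_{s+1})$. Using $3q=-1$, we get for $s<j$
$$\langle u_j,p_{s+1}-p_s\rangle=hc_s+\frac h4(c_{s+1}-c_s)(1-q^{j-s-1})\ge hc_s .$$
Summing over $i\le s<j$ proves (9) for $i<j$. For $i=j+k$ with $k\ge1$,
$$\frac{\langle u_j,p_i-p_j\rangle}h=-\sum_{s=j}^{i-1}K_{js}+\frac{1-K_{ji}}4=kc_j-\frac{(1+c_j)(1-q^k)}2\le kc_j\le F_i-F_j .$$

**Objective.** We interpolate by smoothing a polyhedral function, in the spirit of Taylor et al. (2017). For $L>0$, define
$$\varphi(p)=\frac{Lh}4\max\Big\{0,\ \max_j\big[hF_j+\langle u_j,p-p_j\rangle\big]\Big\},\qquad f_0(y)=\min_p\Big\{\varphi(p)+\frac L2\|y-p\|^2\Big\}.$$
The Moreau envelope $f_0$ is convex, nonnegative and $L$-smooth. Its gradients are subgradients of $\varphi$, so their norms are at most $Lh/4$.

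By (9), $\varphi(p_t)=Lh^2F_t/4$ and $L(y_t-p_t)=\frac{Lh}4u_t\in\partial\varphi(p_t)$. Thus $p_t$ attains the minimum defining $f_0(y_t)$, and
$$\nabla f_0(y_t)=\frac{Lh}4u_t,\qquad f_0(y_n)=\frac{Lh^2}4\cdot\frac{H_n-1}8+\frac{Lh^2}{32}=\frac{Lh^2H_n}{32}.$$
Also $\varphi(0)=0$, so $f_0(0)=0$ and $\nabla f_0(0)=0$. Started at $y_1$, normalized gradient descent on $f_0$ visits $y_1,\dots,y_n$.

**Starting point.** To allow any $R>0$, we prepend one step. Let $r=\min\{h,R\}/2$ and $\delta>0$, and let $w=-\frac14(u_1,\sqrt{15})$, a unit vector in $\mathbb R^{n+1}$. Define
$$f(y,\zeta)=f_0(y)+\delta\,\psi_r\big(r+\langle w,(y,\zeta)\rangle\big),\qquad x_1=(0,0).$$
The point $(0,4r/\sqrt{15})$ has value $0$, so it is a minimizer, and it lies within distance $R$ of $x_1$. Since $\nabla f(x_1)=\delta rw$, we have $x_2=(y_1,\sqrt{15}h/4)$.

For every $t\le n$,
$$\sum_{s<t}K_{1s}\le\tfrac34(1+c_1)(1-q^{t-1})\le2 .$$
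Hence $\langle u_1,y_t\rangle\ge-7h/4$ and $\langle w,(y_t,\sqrt{15}h/4)\rangle\le-h/2\le-r$. The added term and its gradient therefore vanish at these points. It follows that $x_{t+1}=(y_t,\sqrt{15}h/4)$ and $\Delta_T=Lh^2H_{T-1}/32$.

By (7) with $D=h$, Assumption 2 holds when $L+\delta=M_\nu h^{\nu-1}$. Letting $\delta\downarrow0$ proves (8).

### C.2 The second term

If $h\ge2R$, the bound follows from (8). For $R/(2T)\le h<2R$, set
$$L=M_\nu h^{\nu-1},\qquad r=\sqrt{R^2-h^2/4},\qquad b=\frac r{4T}<\frac h2,\qquad a=\sqrt{h^2/4-b^2}.$$
Take $f(y,\zeta)=L\chi_a(y)+L\chi_b(\zeta)$ on $\mathbb R^2$ and $x_1=(a,r)$, so that $\|x_1\|\le R$. All gradients have norm at most $Lh/2$, so (7) applies with $D=h$.

At $(\pm a,\zeta)$ with $\zeta\ge b$, the gradient is $L(\pm a,b)$ and the next iterate is $(\mp a,\zeta-2b)$. Thus $x_T=(\pm a,\ r/2+2b)$, and
$$\Delta_T=L\left(\frac{h^2}8+\frac{r^2}{8T}+b^2\right)\ge\frac{LR^2}{8T}=\frac{M_\nu R^2}{8h^{1-\nu}T}.$$

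### C.3 The exponential term and very small stepsizes

We use geometrically spaced curvatures, as in the path-length lower bound of Gupta et al. (2021). For $n\ge1$, let $r=R/\sqrt n$ and $\lambda_i=4^{1-i}M_\nu R^{\nu-1}$, and take
$$f(x)=\sum_{i=1}^n\lambda_i\psi_r(x^{(i)}),\qquad x_1=(r,\dots,r),\qquad x^\star=0 .$$
Here (7) applies with $L=\lambda_1$ and $D=R$. If $h<R/(2T)$, choose $n=1$. Then $x_T\ge R/2$, so $\Delta_T\ge M_\nu R^{1+\nu}/8$.

Otherwise let $\tau=hT/R\ge\frac12$ and $n=\lceil64\tau^2\rceil$, so that $16\le n\le68\tau^2$. It suffices to show $W_T(h)\ge M_\nu R^{1+\nu}e^{-2n}$.

If $r<8h$, then $R^{1+\nu}\le64n\,h^{1+\nu}$. So (8) gives $W_T(h)\ge M_\nu R^{1+\nu}/(2048n)$, which is enough because $n\ge16$.

Now let $r\ge8h$. Each coordinate is nonincreasing and moves by at most $h$ per step. Put $\Sigma_t=\sum_{s<t}\eta_s$, with $\eta_s=0$ at a zero gradient. The update $x^{(i)}_{t+1}=x^{(i)}_t-\eta_t\lambda_i\max\{x_t^{(i)},0\}$ implies
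$$r(1-\lambda_i\Sigma_t)\le x_t^{(i)}\le re^{-\lambda_i\Sigma_t}.$$
Consequently $x_t^{(i)}>r/2$ forces $\lambda_i\Sigma_t<1$, and hence $x_t^{(i+1)}>3r/4$.

Let $t_i$ be the first time with $x_t^{(i)}\le r/2$, and suppose $t_n\le T$. Then $t_1\le\dots\le t_n$, and coordinate $i+1$ exceeds $3r/4$ at time $t_i-1$. Thus
$$t_{i+1}-t_i\ge\frac r{4h}-1\ge\frac r{8h},\qquad t_1-1\ge\frac r{2h}.$$
Summing gives $t_n-1\ge\sqrt nR/(8h)\ge T$, a contradiction. Hence $x_T^{(n)}>r/2$ and, since $n\ge16$,
$$\Delta_T\ge\frac{\lambda_nr^2}8=\frac{M_\nu R^{1+\nu}}{2n\,4^n}\ge M_\nu R^{1+\nu}e^{-2n}.$$
This completes the proof of Theorem 2. ∎

### C.4 Proof of Corollary 1

Let $h_\ast=R/\sqrt{T\log T}$. For $h=R/\sqrt T$ and for $h=h_\ast$, the exponential term of Theorem 1 is $\mathcal O(M_\nu R^{1+\nu}/T)=\mathcal O(\varepsilon_T)$. The first claim now follows from Theorem 1 and (8). Next,
$$M_\nu h_\ast^{1+\nu}\log T=\frac{M_\nu R^2}{h_\ast^{1-\nu}T}=\varepsilon_T\log^{\frac{1-\nu}2}T=:V,$$
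so $W_T(h_\ast)=\mathcal O(V)$.

Conversely, Theorem 2 gives $W_T(h)\ge V/32$ for all $h$. Use its first term if $h\ge h_\ast$, its second term if $R/(2T)\le h\le h_\ast$, and the inequality $V\le M_\nu R^{1+\nu}$ if $h<R/(2T)$. ∎

## D Proof of Theorem 3

The lower bound is part of Theorem 2. For the upper bound, apply Lemma 2 with $n=T$, $\ell=1/L$ and $S_{T-1}=\ell/2$. This gives
$$\Delta_T\le\frac{R^2}{4S_0}+\sum_{t<T}d_t.\tag{10}$$

**Bounding the sum.** Let $t_1>\dots>t_J$ be the indices with $d_t>0$. If there are none, (11) below is immediate. At each such index $S_{t-1}-S_t>\eta_t$, so
$$2\alpha_t\ge1-(1-\alpha_t)^2=\frac{S_{t-1}-S_t}{S_{t-1}}\ge\frac{\eta_t}{S_{t-1}}.$$
Using (4) and $\eta_tG_t^2=h^2/\eta_t$, we obtain at these indices
$$d_t\le\frac{h^2}4\left[\left(\frac1{S_t}-\frac1{S_{t-1}}\right)+\frac{1-2\ell/\eta_t}{S_{t-1}}\right].$$
The differences in parentheses are positive for all $t$ and telescope. Their sum over these indices is therefore at most $1/S_{T-1}=2L$.

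Put $v_k=1/S_{t_k-1}$, $v_{J+1}=0$ and $Q_k=\sum_{j\le k}1/\eta_{t_j}$. The sequence $v_k$ decreases, and $1/v_k\ge\sum_{j\le k}\eta_{t_j}$. The Cauchy–Schwarz inequality gives $Q_k\ge k^2v_k$. Summing by parts twice, and using $2v_k\ge v_k+v_{k+1}$,
$$2\sum_{k=1}^J\frac{v_k}{\eta_{t_k}}=2\sum_{k=1}^JQ_k(v_k-v_{k+1})\ge\sum_{k=1}^Jk^2(v_k^2-v_{k+1}^2)=\sum_{k=1}^J(2k-1)v_k^2 .$$
For every real $v$ we have $v-\ell(2k-1)v^2\le L/(4(2k-1))$. Also $\sum_{k\le J}1/(2k-1)\le1+\frac12\log T$. Therefore
$$\sum_{t<T}d_t\le\frac{h^2}4\left[2L+\frac L4\left(1+\frac{\log T}2\right)\right]=\frac{Lh^2(\log T+18)}{32}.\tag{11}$$

**Bounding $S_0$.** All asymptotic estimates below are uniform over objectives and starting points. Let $\kappa=\rho/h=\sqrt{R^2/h^2+T-1}$ and $m=\lceil\kappa\sqrt{\log T}\rceil$. The hypothesis on $h$ gives $m=o(T)$. Lemma 3, with $B=Lh/2$ and $\Delta_1\le Lh^2\kappa^2/2$, yields
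$$\Delta_{m+1}\le\frac{Lh^2}2\left(\kappa+\frac{\kappa^2}{T^2}\right)=o(T)\,Lh^2 .$$
Summing (1), we find $\sum_{t=m+1}^{T-1}hG_t\le(\frac12+o(1))TLh^2$. By the Cauchy–Schwarz inequality,
$$\sum_{t<T}\eta_t\ge\frac{(T-1-m)^2h^2}{\sum_{t=m+1}^{T-1}hG_t}\ge(2-o(1))\frac TL .$$
Moreover,
$$\sum_{t<T}\alpha_t\le-\sum_{t<T}\log(1-\alpha_t)=\tfrac12\log(2LS_0).$$
Summing the first inequality in (4) now gives $LS_0+\frac12\log(2LS_0)\ge(2-o(1))T$, and hence $LS_0\ge(2-o(1))T$.

Substituting this and (11) into (10) proves the upper bound. The two particular cases follow by comparing it with the lower bound. ∎

## E Proof of Corollary 2

**(a)** In this part, hidden constants may depend on $a$. We have $\sum_{t\ge1}h_t^2\le R^2(1+\frac1{2a-1})$, so by Lemma 3 every iterate lies within $R'=R(2+\frac1{2a-1})^{1/2}$ of $x^\star$.

Apply Theorem 4, with radius $R'$, to the run from $x_m$ to $x_T$, where $m=\lfloor T/2\rfloor\ge T/3$. This run has at least $T/2$ steps. Their lengths lie in $[h_T,4h_T]$, because $\sqrt3(1+\log3)<4$. Since $1-a\le a$, for this run we have
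$$U=\mathcal O\left(\frac{R^2}{Th_T}+h_T\log T\right)=\mathcal O\left(\frac{R\log^aT}{\sqrt T}\right),\qquad\bar h=\mathcal O\left(\frac R{\sqrt T\log^aT}\right).$$
Thus $M_\nu\bar h^\nu U=\mathcal O(\varepsilon_T\log^{a(1-\nu)}T)$. The exponential factor is $\exp(-\Omega(T/\log^2T))=\mathcal O(1/T)$, so its term is $\mathcal O(\varepsilon_T)$.

**(b)** Put $h=R/\sqrt T$ and $\delta=h/(T+1)$. Then $\Lambda_1=\delta(T-1)(T+2)/2\ge hT/3$. For $t\le T-2$ and $j=T+1-t\ge3$,
$$\frac{h_t^2}{\Lambda_{t+1}}=\frac{2\delta j^2}{(j-2)(j+1)}\le\frac{9\delta}2 .$$
Hence $U\le3h+\frac92h+h=\frac{17}2h$.

Take $\Gamma=3M_\nu h^\nu/(1+\nu)\ge B$. By (1), $\Gamma\Lambda_1\ge M_\nu h^{1+\nu}T/(1+\nu)\ge\Delta_1$. Lemma 1 then gives $\Delta_T\le\Gamma U\le26\,\varepsilon_T/(1+\nu)$. ∎
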